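# Capacity and Work Cost of Controlled Buffers with Generalized Amplitude Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qubits waiting in a buffer relax under generalized amplitude damping (GAD), so a passive buffer eventually forgets its contents. We study a buffer that may apply arbitrary ideal unitary pulses to its qubits, but makes no measurements and receives no fresh qubits. Let $n<1/2$ be the equilibrium excited population, and let $T_1,T_2$ be the relaxation times. We make two contributions. First, we find the exact number of classical bits per qubit that can be held for an arbitrarily long time, provided that $n\ge 1/4$ or $T_2\le 2T_1/3$. It is the largest Holevo quantity of a one-qubit ensemble whose mean entropy does not grow under the noise. The converse covers all entangled codewords, and lower rates can be held for a time exponential in the number of qubits. For cold, weakly dephased buffers we obtain only bounds. Second, for GAD noise at any temperature $T$ with $0<n<1/2$, we find the least average work needed to write a long message and keep it for a time $w$, using any number of qubits. It is $k_BT\ln 2\,(1+w/T_1)$ per bit, against $k_BT\ln2\;e^{w/T_1}$ without control.

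## 1 Introduction

Quantum states in a network spend much of their time waiting, and they decohere while they wait. Queue-channels model this effect by making the noise a function of the waiting time [2]. Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur [1] found the classical capacity of the queue-channel with symmetric GAD noise. Their formula shows that the capacity collapses when the waiting times become long.

That analysis treats the buffer as passive. A node that can process its qubits may do better. With ideal gates and an unlimited supply of fresh qubits, it could correct errors almost as soon as they occur. A buffer, however, has a fixed number of qubits, and all of them are noisy. The entropy created by errors must then stay in the buffer unless the noise itself removes it.

Asymmetric damping can remove entropy, and Ben-Or, Gottesman and Hassidim [3] showed that this suffices for exponentially long computations. Two questions of Shannon theory remain: (a) how many bits per qubit can such a buffer hold, and (b) how much work does it take to hold each bit?

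### 1.1 Our Contributions

We allow pure dephasing in addition to damping, and write $g=T_1/T_2\ge1/2$. Pure GAD noise has $g=1/2$. The pulses are ideal and instantaneous, and their complexity is unrestricted. Logarithms are natural.

For $n<1/2$, Theorem 7 answers question (a) under the condition

$$
n\ge \tfrac14\qquad\text{or}\qquad g+2n\ge\tfrac32. \tag{1}
$$

The long-time capacity is then

$$
C_\infty=\sup\{\,S(\mathbf E\tau)-\mathbf E S(\tau)\ :\ \mathbf E\dot S(\tau)\le0\,\},
$$

where $\tau$ is a random one-qubit state and $\dot S(\tau)$ is the rate at which the noise changes its entropy. To evaluate it, let $h$ be the binary entropy and put

$$
\varphi(q)=\log2-h\Big(\frac{1-\sqrt q}{2}\Big)=\sum_{k\ge1}\frac{q^k}{2k(2k-1)},\qquad b=1-2n .
$$

For pure GAD noise with $1/4\le n<1/2$,

$$
C_\infty=\max_{0\le z\le b}\big[\varphi\big(z(2b-z)\big)-\varphi(z^2)\big]>0 .
$$

At $n=0$ with $T_2\le2T_1/3$, the capacity is $\log(5/4)$. In contrast, for pure GAD noise with $n=1/2$, control gains nothing at any waiting time (Proposition 8).

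The main step is Theorem 4. It reduces the entropy balance of an arbitrary many-qubit state to that of a one-qubit ensemble.

Theorem 9 answers question (b). For $0<n<1/2$, the least work per nat is $k_BT(1+\alpha w)$, where $\alpha$ is the many-qubit modified log-Sobolev constant of the noise. For pure GAD noise, $\alpha=1/T_1$ throughout this range.

Section 2 sets up the model, Section 3 proves the entropy inequalities, and Section 4 proves the coding theorems. Section 5 discusses what remains open.

### 1.2 Related Work

The classical capacity of the passive GAD channel is now known for all parameters [4, 5, 6], as is that of every channel with a qubit output [7]. Long-time capacities of passive Markovian noise are studied in [8]. These results do not cover a controlled buffer, where the qubits are entangled anew between successive actions of the noise.

Our control model is the classical-message version of the unitary subdivision capacity of Müller-Hermes, Reeb and Wolf [9]. For a class of unital noises, that capacity decays exponentially in time [10]. The idea of using non-unital noise as a refrigerator comes from [3], which does not determine an optimal rate. An entropy budget for noisy quantum reservoirs appears in [11].

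Closest to our questions is the work of Tanabe [12]. It determines the storage density and dissipation of classical binary memories with symmetric noise and bounded-speed repair. The cost of maintaining one known state is treated in [13], and the qubit states that unitary control can hold fixed are described in [14].

Entropy contraction inequalities for quantum channels need not tensorize [15]. Beigi and Mehrabi [16] prove sharp bounds for tensor powers of a family of unital qubit channels, including a quantum Mrs. Gerber's lemma. The inequality behind our Proposition 8 is of that kind, and we claim no novelty for it. Our main converse concerns non-unital noise. It measures one qubit at a time, a familiar device in additivity proofs [17, 18], and bounds the loss with Frenkel's integral formula [19, 20]. Lemma 5 is a qubit version of an estimate of Carlen and Maas for fermions [21].

## 2 Preliminaries

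### 2.1 The Noise

We measure time in units of $T_1$. Exchanging $|0\rangle$ and $|1\rangle$ replaces $n$ by $1-n$, so we take $0\le n\le1/2$. Let $X,Y,Z$ be the Pauli matrices and $\sigma^-=|0\rangle\langle1|$. Define

$$
\mathcal D[L]\rho=L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\},\qquad \mathcal P_V\rho=\tfrac12(\rho+V\rho V),
$$

where $V$ is a Pauli observable along any axis. Each qubit evolves independently with generator

$$
\mathcal L=b\,\mathcal D[\sigma^-]+n(\mathcal P_X-\mathrm{id})+n(\mathcal P_Y-\mathrm{id})+(g-\tfrac12)(\mathcal P_Z-\mathrm{id}). \tag{2}
$$

The Bloch vector obeys $\dot x=-gx$, $\dot y=-gy$ and $\dot z=b-z$. The stationary state is $\gamma=\mathrm{diag}(1-n,n)$.

For $g=1/2$ we have $\mathcal L=(1-n)\mathcal D[\sigma^-]+n\mathcal D[(\sigma^-)^\dagger]$. Then $e^{w\mathcal L}$ is the GAD channel $\mathcal A_{p,n}$ of [1], with $p=1-e^{-w}$.

### 2.2 Entropy Rates

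For a generator $\mathcal G$ and a full-rank state $\rho$, put

$$
\dot S_{\mathcal G}(\rho)=\frac{d}{dt}S(e^{t\mathcal G}\rho)\Big|_{t=0}=-\operatorname{Tr}\,\mathcal G(\rho)\log\rho .
$$

This is linear in $\mathcal G$. Without a subscript, $\dot S$ refers to (2) acting on every qubit. We also set $\dot S(\gamma)=0$ when $\gamma$ is pure. Full-rank states keep full rank at all finite times.

We use two consequences of data processing.

- **(M1)** If $\mathcal G$ acts on $A$ alone, then $\dot S_{\mathcal G}(\rho_{AB})\ge\dot S_{\mathcal G}(\rho_A)$, because $I(A:B)$ cannot increase.
- **(M2)** If $\mathcal G$ commutes with $\mathcal P_V$, then $\dot S_{\mathcal G}(\rho)\ge\dot S_{\mathcal G}(\mathcal P_V\rho)$, because $S(\mathcal P_V\rho)-S(\rho)=D(\rho\|\mathcal P_V\rho)$ cannot increase.

We also use Frenkel's formula [19], in the form given in [20]. For full-rank states,

$$
D(\rho\|\omega)=\int_1^\infty\Big[\frac{\operatorname{Tr}(\rho-a\omega)_+}{a}+\frac{\operatorname{Tr}(\omega-a\rho)_+}{a^2}\Big]\,da, \tag{3}
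$$

where $(\cdot)_+$ denotes the positive part.

### 2.3 Controlled Buffers

**Definition 1.** A *code* for $N$ qubits and waiting time $w$ encodes one of $M$ equiprobable messages in an arbitrary $N$-qubit state $\rho_m$. The noise acts throughout $[0,w]$. At finitely many times the buffer applies *pulses*, which are arbitrary message-independent unitaries on the $N$ qubits. At time $w$ the receiver decodes with an arbitrary measurement.

**Definition 2.** The capacity $C(w)$ is the supremum of the rates $N^{-1}\log M$ attainable with vanishing average error as $N\to\infty$. The *long-time capacity* is $C_\infty=\lim_{w\to\infty}C(w)$.

A receiver who gets the qubits early can simulate the remaining noise and pulses. Hence $C(w)$ is nonincreasing, and the limit exists.

For $0<n<1/2$, the state $\gamma$ is the Gibbs state at temperature $T$ of the Hamiltonian $k_BT\log\frac{1-n}{n}\,|1\rangle\langle1|$. We work in the rotating frame. Write

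$$
D(\rho)=D(\rho\|\gamma^{\otimes N}),
$$

and let $\Sigma(\rho)\ge0$ be the rate at which the noise decreases $D(\rho)$. If $U$ is the mean number of excited qubits, then

$$
D=Nh(n)-S+(U-Nn)\log\tfrac{1-n}{n},\qquad \Sigma=\dot S+(U-Nn)\log\tfrac{1-n}{n}. \tag{4}
$$

**Definition 3.** The *work* $W$ of a code is the free energy $k_BT\,D(\rho_m)$ needed to prepare the codeword, plus the mean energy changes caused by the pulses, averaged over $m$. The *cost per nat* $\mathsf W(w)$ is the infimum of $\liminf W/\log M$ over sequences of codes with $M\to\infty$ and vanishing error. The number of qubits is unrestricted.

## 3 Entropy Rates under Generalized Amplitude Damping

Put

$$
\beta=4n+2g-1 .
$$

This is twice the sum of the three dephasing coefficients in (2). Condition (1) says exactly that $\beta\ge\min\{2g,2\}$.

### 3.1 One Qubit

In this subsection $n<1/2$. A qubit state with squared Bloch radius $q<1$ and polarization $z$ has

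$$
S=\log2-\varphi(q),\qquad \dot S=2g\,\varphi'(q)\,(q-q_z),\qquad q_z=z^2+\frac{z(b-z)}{g}. \tag{5}
$$

For a diagonal state with excited population $u$, this becomes $\dot S=(n-u)h'(u)$. In particular, the diagonal state $\tau_c$ with $z=b/2$ satisfies

$$
\dot S(\tau_c)=-\tfrac b2\operatorname{artanh}\tfrac b2\le-\tfrac{b^2}{4}. \tag{6}
$$

A *qubit ensemble* is a random state $\tau$ with finitely many values, each of full rank or equal to $\gamma$. Its Holevo quantity is $\chi=S(\mathbf E\tau)-\mathbf ES(\tau)$. Define

$$
C_*=\sup\{\chi:\ \mathbf E\dot S(\tau)\le0\}. \tag{7}
$$

Let $\chi_z=\mathbf E\varphi(q)-\varphi((\mathbf Ez)^2)$, so that $\chi_z\ge\chi$. Conjugating $\tau$ by $Z$ with probability $1/2$ preserves $\mathbf E\dot S$ and makes the Holevo quantity equal to $\chi_z$. We may therefore use $\chi_z$ in (7).

If $g\ge1$, then $\dot S$ in (5) is concave in $z$ at fixed $q$. Replace each state by a random choice of $(0,0,\pm\sqrt q)$ with the same mean polarization. This preserves $\chi_z$ and does not increase $\mathbf E\dot S$. We call this step *diagonalizing* the ensemble.

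**Proposition 1.**

1. If $g=1/2$, then $C_*=\max_{0\le z\le b}[\varphi(z(2b-z))-\varphi(z^2)]\ge b^2/4$.
2. If $n=0$ and $g\ge1$, then $C_*=\log(5/4)$.

*Proof.* (1) Here $q_z=z(2b-z)$. Extend $\varphi$ by $\varphi(q)=q/2$ for $q<0$. The extension is convex, so (5) gives

$$
\varphi(q)-\dot S=\varphi(q)+\varphi'(q)(q_z-q)\le\varphi(q_z).
$$

The resulting inequality also holds for a pure $\gamma$, where $q=q_z=1$.

Next we show that $z\mapsto\varphi(q_z)$ is concave. The derivative of $c\mapsto-\varphi(1-c^2)$ equals $\theta/\sinh\theta$ at $c=1/\cosh\theta\le1$, and equals $c$ for $c\ge1$. So this function is convex and increasing for $c\ge0$. Now compose it with the convex function $c(z)=\sqrt{1-b^2+(z-b)^2}$, for which $1-c(z)^2=q_z$.

If $\mathbf E\dot S\le0$ and $\bar z=\mathbf Ez$, Jensen's inequality gives $\chi_z\le\varphi(q_{\bar z})-\varphi(\bar z^2)$. This bound is positive only for $0<\bar z<b$. It is attained by the two equiprobable states

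$$
\big(\pm\sqrt{2\bar z(b-\bar z)},\ 0,\ \bar z\big), \tag{8}
$$

which have $\dot S=0$. Taking $\bar z=b/2$ and using $\varphi'\ge1/2$ gives $C_*\ge b^2/4$.

(2) The states $|0\rangle\langle0|$ and $I/2$, with probabilities $3/5$ and $2/5$, attain $\log(5/4)$. For the upper bound, diagonalize the ensemble and consider

$$
G(u)=h(u)+(\log2)(\dot S-2u).
$$

We have $G(0)=G(1/2)=G'(1/2)=0$ and

$$
G''(u)=\frac{u-(1-\log2)}{u(1-u)^2}.
$$

Convexity gives $G\ge0$ on $[1-\log2,1)$, and concavity then gives $G\ge0$ on $[0,1-\log 2]$. Hence

$$
\chi\le\mathbf E\,D\big(\tau\,\|\,\mathrm{diag}(\tfrac45,\tfrac15)\big)=\log\tfrac54+\mathbf E[2u\log2-h(u)]\le\log\tfrac54+(\log2)\,\mathbf E\dot S. \qquad\blacksquare
$$

The next lemma shows that spare cooling can be exchanged for information.

**Lemma 2.** Assume (1). Every qubit ensemble with $\mathbf E\dot S\le0$ satisfies $\chi_z-\beta^{-1}\mathbf E\dot S\le C_*$.

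*Proof.* We show that each member $\tau$ with $\dot S(\tau)<0$ has a possibly random replacement $\tau'$ with the same mean polarization, such that

$$
\dot S(\tau')=0,\qquad S(\tau)-\mathbf ES(\tau')\ge-\beta^{-1}\dot S(\tau). \tag{9}
$$

Given this, make each replacement with a common probability, chosen so that the mean entropy rate becomes zero. The new ensemble is admissible in (7), and $\chi_z$ has grown by at least $-\beta^{-1}\mathbf E\dot S$.

Suppose first that $\beta\ge2g$. If $\dot S(\tau)<0$, then $z^2\le q<q_z$. Hence $0<z<b$ and $q_z\le z(2b-z)<1$. Let $\tau'$ have polarization $z$ and squared radius $q_z$. Convexity of $\varphi$ gives

$$
S(\tau)-S(\tau')\ge\varphi'(q)(q_z-q)=-\dot S(\tau)/(2g),
$$

which implies (9).

Otherwise $2\le\beta<2g$, so $g>1$. Diagonalizing does not decrease $\chi_z-\beta^{-1}\mathbf E\dot S$, so we may assume that the ensemble is diagonal. Then $\dot S<0$ exactly when $n<u<1/2$. On this interval

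$$
(\dot S+2h)''=(n-u)h'''(u)=\frac{(n-u)(1-2u)}{u^2(1-u)^2}\le0 .
$$

Let $\tau'$ be $\gamma$ or $I/2$, with mean excited population $u$. Concavity gives $\dot S(\tau)+2S(\tau)\ge2\,\mathbf ES(\tau')$, which again implies (9). ∎

### 3.2 Many Qubits

Let $\rho$ be a full-rank state of a qubit $A$ and a finite-dimensional system $B$. Measuring a Pauli observable $V$ on $A$ gives probabilities $\pi_\pm$ and full-rank conditional states $\rho_B^\pm$. The *discord* of this measurement is

$$
\delta_V=S(\rho_A)+\sum_\pm\pi_\pm S(\rho^\pm_B)-S(\rho). \tag{10}
$$

It is the error in the classical chain rule for entropy. Dephasing makes any such error produce entropy.

**Lemma 3.** We have $\delta_V\ge0$. For $\mathcal G=\mathcal P_V-\mathrm{id}$ acting on $A$,

$$
\dot S_{\mathcal G}(\rho)\ge\dot S_{\mathcal G}(\rho_A)+2\delta_V .
$$

*Proof.* Put $\rho_0=\mathcal P_V\rho$ and $\Delta=\rho-\rho_0$. For $0<\eta\le1$ and real $v$, define

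$$
c_\rho(\eta)=S(\rho_0)-S(\rho_0+\eta\Delta)=D(\rho_0+\eta\Delta\,\|\,\rho_0),\qquad f_\rho(v)=\operatorname{Tr}(\Delta-v\rho_0)_+ .
$$

Then $\dot S_{\mathcal G}(\rho)=c_\rho'(1)$ and $\delta_V=c_\rho(1)-c_{\rho_A}(1)$.

Since $\rho_0-\Delta=V\rho V$ is positive definite, $f_\rho$ vanishes on $[v_0,\infty)$ for some $v_0<1$. Conjugation by $V$ shows that $f_\rho$ is unchanged when $\Delta$ is replaced by $-\Delta$.

Apply (3), substituting $a=1+\eta v$ in the first term and $1/a=1-\eta v$ in the second. This gives

$$
c_\rho(\eta)=\int_0^1\Big(\frac{\eta^2}{1+\eta v}+\frac{\eta^2}{1-\eta v}\Big)f_\rho(v)\,dv=\int_0^1\frac{2\eta^2f_\rho(v)}{1-\eta^2v^2}\,dv. \tag{11}
$$

Consequently

$$
c_\rho'(1)-2c_\rho(1)=\int_0^1\frac{4v^2}{(1-v^2)^2}\,f_\rho(v)\,dv. \tag{12}
$$

The same identities hold for $\rho_A$. A partial trace cannot increase the trace of a positive part, so $f_\rho\ge f_{\rho_A}$. Now (11) gives $\delta_V\ge0$, and (12) gives the stated inequality. ∎

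**Theorem 4.** Let $0\le n\le1/2$ and $g\ge1/2$. For every full-rank $N$-qubit state $\rho$ with marginals $\rho_1,\dots,\rho_N$, there are a qubit ensemble $\tau$ and a number $\delta\ge0$ such that

$$
\mathbf E\tau=\frac1N\sum_i\rho_i,\qquad N\,\mathbf ES(\tau)=S(\rho)+\delta,\qquad N\,\mathbf E\dot S(\tau)\le\dot S(\rho)-\beta\delta .
$$

*Proof.* We use induction on $N$. For $N=1$, take $\tau=\rho$ and $\delta=0$.

For $N>1$, let $A$ be the first qubit and $B$ the rest. Choose $V\in\{X,Y,Z\}$ with the smallest discord. Apply (M1) to the first term of (2), and Lemma 3 to the other three. The noise on $A$ then contributes at least

$$
\dot S(\rho_A)+2n\delta_X+2n\delta_Y+(2g-1)\delta_Z\ \ge\ \dot S(\rho_A)+\beta\delta_V
$$

to $\dot S(\rho)$. By (M2), the noise on $B$ contributes at least $\sum_\pm\pi_\pm\dot S(\rho_B^\pm)$. Thus

$$
\dot S(\rho)\ge\dot S(\rho_A)+\beta\delta_V+\sum_\pm\pi_\pm\dot S(\rho_B^\pm). \tag{13}
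$$

The induction hypothesis gives $(\tau^\pm,\delta^\pm)$ for $\rho_B^\pm$. Let $\tau$ equal $\rho_A$ with probability $1/N$, and $\tau^\pm$ with probability $\pi_\pm(N-1)/N$. Put $\delta=\delta_V+\sum_\pm\pi_\pm\delta^\pm$. The three claims follow, in order, from $\sum_\pm\pi_\pm\rho_B^\pm=\rho_B$, from (10), and from (13). ∎

### 3.3 Decay of Free Energy

The following estimate does not require (1).

**Lemma 5.** Let $0<n<1/2$ and $g\ge1/2$. Every full-rank $N$-qubit state satisfies $\Sigma(\rho)\ge D(\rho)$. Equivalently, by (4),

$$
\dot S(\rho)+S(\rho)\ge Nh(n). \tag{14}
$$

*Proof.* Dephasing does not decrease entropy, so it suffices to take $g=1/2$. For an operator $L$ and a full-rank state $\omega=\sum_ja_j|j\rangle\langle j|$, define

$$
J(L,\omega)=\sum_{j,k}|\langle k|L|j\rangle|^2\,\big((1-n)a_j-na_k\big)\log\frac{(1-n)a_j}{na_k}.
$$

With $\mathcal G_L=(1-n)\mathcal D[L]+n\mathcal D[L^\dagger]$, expanding the logarithm gives

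$$
J(L,\omega)=\dot S_{\mathcal G_L}(\omega)+\log\tfrac{1-n}{n}\,\operatorname{Tr}\,\omega\big((1-n)L^\dagger L-nLL^\dagger\big). \tag{15}
$$

In particular, $\Sigma(\rho)=\sum_iJ(\sigma_i^-,\rho)$.

Fix $\eta=e^{-t}$. Give each qubit $i$ an environment qubit $F_i$ in the state $\gamma$. Apply to each pair the unitary $O$ that fixes $|00\rangle$ and $|11\rangle$ and maps

$$
|10\rangle\mapsto\sqrt\eta\,|10\rangle-\sqrt{1-\eta}\,|01\rangle,\qquad|01\rangle\mapsto\sqrt{1-\eta}\,|10\rangle+\sqrt\eta\,|01\rangle .
$$

Call the resulting state $\omega$. Its marginal on the buffer is the state $\rho_t$ obtained from $\rho$ after time $t$.

For $L=\sigma_i^-Z_{F_i}$, direct multiplication gives

$$
O^\dagger LO=\sqrt\eta\,L+\sqrt{1-\eta}\,\sigma_{F_i}^- .
$$

In a product eigenbasis of $\rho\otimes\gamma^{\otimes N}$, the operator $\sigma^-_{F_i}$ has nonzero entries only where $(1-n)a_j=na_k$. These entries contribute nothing to $J$. Therefore

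$$
J(L,\omega)=\eta\,J(L,\rho\otimes\gamma^{\otimes N})=\eta\,J(\sigma_i^-,\rho).
$$

The generator $\mathcal G_L$ commutes with $\mathcal P_Z$ on $F_i$, and it agrees with $\mathcal G_{\sigma_i^-}$ on states dephased in this way. Applying (M2) and then (M1) gives $\dot S_{\mathcal G_L}(\omega)\ge\dot S_{\mathcal G_{\sigma_i^-}}(\rho_t)$. The last term of (15) is the same for $(L,\omega)$ and $(\sigma_i^-,\rho_t)$. Hence $J(\sigma_i^-,\rho_t)\le J(L,\omega)$.

Summing over $i$ gives $\Sigma(\rho_t)\le e^{-t}\Sigma(\rho)$. Thus $D(\rho)=\int_0^\infty\Sigma(\rho_t)\,dt\le\Sigma(\rho)$. ∎

Taking $N=1$ in (14) and using convexity of $\varphi$, we get

$$
C_*\le\log2-h(n)=\varphi(b^2)\le b^2\log2. \tag{16}
$$

This bound is trivially true at $n=0$ as well.

## 4 Decoherence in a Controlled Buffer

### 4.1 Refreshing a code with unitaries

If the noise lowers the mean entropy of the codewords and leaves them distinguishable, a random pulse can restore them. The proof combines a projective decoder of a standard kind (cf. [22]) with majorization.

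**Lemma 6.** Let $\Phi$ be a channel on a finite-dimensional system, and let $\tau$ be a finite ensemble on that system with

$$
s'=\mathbf ES(\Phi\tau)<s=\mathbf ES(\tau).
$$

Let $0<R<\chi'$, where $\chi'$ is the Holevo quantity of $\Phi\tau$. There is $c>0$ such that the following holds for all large $N$. There are $M=\lceil e^{NR}\rceil$ codewords $\rho_m$, each a product of $N$ members of the ensemble, mutually orthogonal projectors $P_m$, and a mixture $\mathcal R$ of unitary channels, with

$$
\operatorname{Tr}P_m\rho_m\ge1-e^{-cN},\qquad\|\mathcal R\,\Phi^{\otimes N}(\rho_m)-\rho_m\|_1\le e^{-cN}.
$$

The empirical distribution of each codeword can also be required to lie within any fixed positive distance of the law of $\tau$.

*Proof.* Data processing gives $\chi\ge\chi'$. Choose $\epsilon>0$ with $3\epsilon<\min\{s-s',\chi'-R\}$. In this proof, "small" means exponentially small in $N$.

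*Orthogonal subspaces.* Draw $2M$ codewords with independent letters. Let $\Pi_m$ be the spectral projector of $\rho_m$ for the interval $[e^{-N(s+\epsilon)},e^{-N(s-\epsilon)}]$. Its rank is at most $e^{N(s+\epsilon)}$. By the Chernoff bound, $1-\mathbf E\operatorname{Tr}\Pi_m\rho_m$ is small.

Let $Q_m$ project onto the span of the ranges of $\Pi_1,\dots,\Pi_m$, with $Q_0=0$. Put $P_m=Q_m-Q_{m-1}$. These projectors are mutually orthogonal, and $\operatorname{rank}P_m\le\operatorname{rank}\Pi_m$.

The projector $Q_{m-1}$ is independent of $\rho_m$, whose mean is $(\mathbf E\tau)^{\otimes N}$. Eigenvalues of this mean above $e^{-N(S(\mathbf E\tau)-\epsilon)}$ have small total weight. Up to a small term, therefore,

$$
\mathbf E\operatorname{Tr}Q_{m-1}\rho_m\le2Me^{N(s+\epsilon)}e^{-N(S(\mathbf E\tau)-\epsilon)}=2Me^{-N(\chi-2\epsilon)},
$$

which is small. Since $Q_m\ge\Pi_m$, the quantity $1-\mathbf E\operatorname{Tr}P_m\rho_m$ is small.

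The same construction for $\rho_m'=\Phi^{\otimes N}(\rho_m)$ gives mutually orthogonal projectors $P_m'$ of rank $d_m\le e^{N(s'+\epsilon)}$.

By Markov's inequality, some realization has $M$ indices for which $\operatorname{Tr}\Pi_m\rho_m$, $\operatorname{Tr}P_m\rho_m$ and $\operatorname{Tr}P_m'\rho_m'$ all differ from $1$ by a small amount, and the empirical distribution is as required. Keep these indices.

*The pulse.* Let $\omega_m$ be the normalization of $P_m\Pi_m\rho_mP_m$. By the gentle measurement lemma [22], $\|\omega_m-\rho_m\|_1$ is small. For large $N$,

$$
\|\omega_m\|_\infty\le2e^{-N(s-\epsilon)}\le1/d_m .
$$

A probability vector with entries at most $1/d_m$ is a mixture of uniform distributions on $d_m$-element sets. So $\omega_m$ is a mixture of maximally mixed states on $d_m$-dimensional subspaces of $\operatorname{ran}P_m$.

Draw one of these subspaces according to the mixture, and then a Haar-random isometry from $\operatorname{ran}P_m'$ onto it. On average, this maps every state supported in $\operatorname{ran}P_m'$ to $\omega_m$.

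For different $m$, these isometries have orthogonal domains and orthogonal ranges. Their direct sum therefore extends to a unitary. Let $\mathcal R$ be the average of the resulting unitary channels. Each $\rho_m'$ is within small distance of a state supported in $\operatorname{ran}P_m'$, so $\|\mathcal R(\rho_m')-\rho_m\|_1$ is small. ∎

### 4.2 Capacity of the controlled buffer

**Theorem 7.** Let $0\le n<1/2$ and $g\ge1/2$.

1. If (1) holds, then $C(w)\le C_*+3/w$ for every $w>0$.
2. For every $0<R<C_*$ there is $c>0$ with the following property. For all large $N$, one choice of codewords and pulses stores at least $NR$ nats, and they can be read with average error at most $e^{-cN}$ at any time $w\le e^{cN}$.

Consequently, **$C_\infty=C_*$ whenever (1) holds.** Without (1), we still have $C_*\le C_\infty\le\log2-h(n)$.

*Proof.* (1) Fix a code, and let $\mathcal I$ be the mutual information between the message and its estimate. By Fano's inequality, it suffices to show that $\mathcal I/N\le C_*+3/w$. By continuity of $\mathcal I$, we may assume that the codewords have full rank.

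Pulses preserve entropy. The average codeword entropy is therefore continuous and piecewise differentiable in time, with values in $[0,N\log2]$. At some time its derivative is at most $N\epsilon$, where $\epsilon=(\log2)/w$. At that time the Holevo quantity of the codewords is at least $\mathcal I$, by data processing.

Apply Theorem 4 to each codeword at that time, and merge the resulting ensembles. Let $N\bar\delta\ge0$ be the average of the numbers $\delta$. By subadditivity and concavity, the average codeword has entropy at most $NS(\mathbf E\tau)$. Hence

$$
\mathcal I/N\le\chi_z+\bar\delta,\qquad\mathbf E\dot S(\tau)\le\epsilon-\beta\bar\delta .
$$

Eliminating $\bar\delta$ gives

$$
\mathcal I/N\le\chi_z-\beta^{-1}\mathbf E\dot S+\epsilon/\beta,\qquad\mathbf E\dot S\le\epsilon .
$$

If $\mathbf E\dot S\le0$, Lemma 2 gives $\mathcal I/N\le C_*+\epsilon/\beta$.

If $\mathbf E\dot S>0$, keep the ensemble with probability $\theta=(1+4\epsilon/b^2)^{-1}$, and use $\tau_c$ otherwise. By (6), the new ensemble is admissible in (7). Concavity of entropy gives $\theta\chi_z\le C_*$. By (16), $\chi_z\le C_*+4\epsilon\log2$.

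Condition (1) implies $\beta\ge1$. In both cases, then,

$$
\mathcal I/N\le C_*+(1+4\log2)\,\epsilon\le C_*+3/w .
$$

For the general upper bound with $n>0$, use (14) at the same time. The average codeword entropy is at least $N(h(n)-\epsilon)$, so $\mathcal I/N\le\log2-h(n)+\epsilon$. At $n=0$ that bound is trivial.

(2) Choose an ensemble with $\chi>R$ and $\mathbf E\dot S\le0$. Mixing in a little $\tau_c$ makes $\mathbf E\dot S<0$ and keeps $\chi>R$. For small $t_0>0$, Lemma 6 applies to $\Phi=e^{t_0\mathcal L}$. Call its constant $c_0$.

Apply $\mathcal R$ at the times $t_0,2t_0,\dots$. After $K$ cycles the state is within $Ke^{-c_0N}$ of $\rho_m$, by the triangle inequality and contractivity of the trace norm. For $K=\lfloor e^{c_0N/2}\rfloor$, the projectors $P_m$ decode with exponentially small error.

This error is an average over sequences of unitaries, so some fixed sequence does at least as well. At an earlier time, the receiver simulates the remaining evolution before decoding. ∎

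### 4.3 The symmetric buffer

The assumption $n\ne1/2$ is essential. At $n=1/2$, the passive capacity found in [1, Theorem 1] remains optimal under control.

**Proposition 8.** If $n=1/2$ and $g=1/2$, then $C(w)=\varphi(e^{-w})$ for every $w\ge0$.

*Proof.* This rate is achieved without pulses in [1]. For the converse, define $\Psi$ by $\Psi(\varphi(q))=q\varphi'(q)$. Its derivative is $1+q\varphi''(q)/\varphi'(q)$. This increases with $q$, because $\varphi'$ is a power series with positive coefficients. So $\Psi$ is convex.

In the proof of Lemma 3, the function $f_\rho$ is convex and nonincreasing, and $f_\rho(-v)=v+f_\rho(v)$. Its right derivative at zero is therefore at least $-1/2$. It follows that $f_\rho(v)=\frac12\mathbf E(\xi-v)_+$ for $v\ge0$, for some random variable $\xi\in[0,1)$. Then (11) reads $c_\rho(\eta)=\mathbf E\varphi(\eta^2\xi^2)$, and Jensen's inequality gives

$$
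c_\rho'(1)\ge2\Psi(c_\rho(1)).
$$

Choose orthogonal equatorial axes $V,V'$ on the first qubit with $\operatorname{Tr}\rho V=0$. Its generator is $\frac12(\mathcal P_V-\mathrm{id})+\frac12(\mathcal P_{V'}-\mathrm{id})$, and the second term does not decrease entropy. Write $d(\rho)=\log\dim-S(\rho)$. Since $\pi_\pm=1/2$, (M2) gives

$$
d(\rho)=c_\rho(1)+\tfrac12\sum_\pm d(\rho_B^\pm),\qquad\dot S(\rho)\ge\Psi(c_\rho(1))+\tfrac12\sum_\pm\dot S(\rho_B^\pm).
$$

Induction and convexity yield $\dot S(\rho)\ge N\Psi(d(\rho)/N)$.

For a full-rank codeword, define $q(t)$ by $d(\rho(t))=N\varphi(q(t))$. Then $\dot q\le-q$ between pulses, and pulses leave $q$ unchanged. So $q(w)\le e^{-w}$, and the final Holevo quantity is at most $N\varphi(e^{-w})$. Continuity covers all codewords, and Fano's inequality completes the proof. ∎

### 4.4 Work cost of holding a bit

For $0<n<1/2$, define the modified log-Sobolev constants

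$$
\alpha_N=\inf_\rho\frac{\Sigma(\rho)}{D(\rho)},\qquad\alpha=\inf_N\alpha_N,
$$

where $\rho\ne\gamma^{\otimes N}$ ranges over full-rank $N$-qubit states.

**Theorem 9.** Let $0<n<1/2$, $g\ge1/2$ and $w>0$. Then

$$
\mathsf W(w)=k_BT\,(1+\alpha w).
$$

If $g=1/2$, then $\alpha=1$. If (1) holds, then $\alpha=\alpha_1$.

*Proof.* *Converse.* Let a bar denote the average over messages, and first take full-rank codewords. A pulse preserves entropy, so its work is $k_BT$ times the jump it causes in $\bar D$. Therefore

$$
\frac{W}{k_BT}=\bar D(w)+\int_0^w\bar\Sigma(t)\,dt .
$$

At every time, $\bar D(t)$ is at least the Holevo quantity of the codewords, and hence at least $\mathcal I$. Thus

$$
W\ge k_BT\,(1+\alpha w)\,\mathcal I. \tag{17}
$$

This extends to all codewords by continuity. Fano's inequality gives the lower bound on $\mathsf W(w)$.

*Achievability.* We use on–off signalling, as in the theory of capacity per unit cost [23]. Fix a full-rank $k$-qubit state $\rho\ne\gamma^{\otimes k}$. Let $\gamma_\theta$ be the diagonal state with excited population $n+\theta$. Let $\tau$ equal $\rho$ with probability $\epsilon$, and $\gamma_\theta^{\otimes k}$ otherwise.

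We have $\dot S(\gamma_\theta)=-\theta h'(n+\theta)$ and $h'(n)\ne0$. For small $\epsilon$ we can therefore choose $\theta=O(\epsilon)$ so that $\mathbf E\dot S(\tau)=-\epsilon^2$. Both $D$ and $\Sigma$ vanish to second order at $\gamma^{\otimes k}$, and $\chi=\mathbf ED(\tau)-D(\mathbf E\tau)$. Up to terms $O(\epsilon^2)$, it follows that

$$
\mathbf ED(\tau)=\epsilon D(\rho),\qquad\chi=\epsilon D(\rho),\qquad\mathbf E\Sigma(\tau)=\epsilon\Sigma(\rho). \tag{18}
$$

Apply Lemma 6 to $\Phi=(e^{w\mathcal L/K})^{\otimes k}$, with $K$ large and fixed. Pulse at the multiples of $w/K$. The states before and after each pulse are exponentially close to $\Phi^{\otimes N}(\rho_m)$ and $\rho_m$, and the energy operator has norm $O(N)$. So each pulse restores the energy that $\rho_m$ loses in one step, up to a vanishing error.

Let $N\to\infty$, then shrink the tolerance on the empirical distributions, and then let $K\to\infty$. By (4), energy is lost at rate $k_BT(\Sigma-\dot S)$. The mean work per letter therefore tends to

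$$
k_BT\,\big(\mathbf ED+w\,\mathbf E[\Sigma-\dot S]\big),
$$

and the rate per letter can approach $\chi$. By (18), their ratio tends to $k_BT\,(1+w\Sigma(\rho)/D(\rho))$ as $\epsilon\to0$.

It remains to fix the random pulses. By (17), every fixed pulse sequence has nonnegative work. For any $\zeta>0$, the work is thus at most $1+\zeta$ times its mean with probability at least $\zeta/(1+\zeta)$. The decoding error tends to zero in probability, so some fixed sequence has both low work and vanishing error. Let $\zeta\to0$ and optimize over $k$ and $\rho$.

*The constant.* For Bloch vectors $(x,0,b)$ with $x\to0$, the ratio $\Sigma/D$ tends to $2g$. For $(0,0,z)$ with $z\to b$, it tends to $2$. Hence $\alpha_1\le\min\{2g,2\}$. When $g=1/2$, Lemma 5 now gives $\alpha=1$.

Under (1), we have $\alpha_1\le\beta$. By (4), $\Sigma-\alpha_1D$ equals $\dot S+\alpha_1S$ plus a sum of identical affine functions of the marginals. Theorem 4 therefore gives

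$$
(\Sigma-\alpha_1D)(\rho)\ge N\,\mathbf E(\Sigma-\alpha_1D)(\tau)+(\beta-\alpha_1)\delta\ge0. \qquad\blacksquare
$$

### 4.5 Design insights

**Heavy traffic need not destroy throughput.** Suppose that $n<1/2$ and that packets of $N$ qubits pass through a stable queue at rate $\lambda$. Refresh each packet according to its own age, and let the receiver know its waiting time $w$. By Theorem 7(2), a packet carrying $NR<NC_*$ nats is decoded with error at most $e^{-cN}+\Pr(w>e^{cN})$. This vanishes as $N\to\infty$ for any fixed waiting-time distribution. The throughput divided by $N$ can therefore approach $\lambda C_*$ at every stable load.

**Coherence increases the long-time capacity.** At $n=0$ with $T_2\le2T_1/3$, the buffer holds exactly $\log_2(5/4)\approx0.322$ bits per qubit. At $n=0$ without added dephasing, the states (8) with $\bar z=0.6$ hold more than $0.47$ bits per qubit.

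**Control makes the cost linear in time.** Take $g=1/2$ and $0<n<1/2$. Without pulses, Lemma 5 gives $\bar D(0)\ge e^{w}\bar D(w)\ge e^w\mathcal I$. The Holevo–Schumacher–Westmoreland theorem attains this ratio with the states $(\pm x,0,b)$ as $x\to0$. In physical units, the least work per bit is therefore

$$
k_BT\ln2\;e^{w/T_1}\ \text{ without control},\qquad k_BT\ln2\,\Big(1+\frac{w}{T_1}\Big)\ \text{ with control}.
$$

Keeping a bit costs one Landauer unit $k_BT\ln 2$ per relaxation time.

## 5 Discussion and Conclusion

A buffer with unitary control can keep information only if the noise removes entropy as fast as it creates it. Under condition (1), this balance gives the exact long-time capacity, and product codewords attain it. Entangled codewords can save entropy through discord, but Theorem 4 shows that the saving consumes cooling. By Lemma 2, the same cooling buys at least as much information with one-qubit states.

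We have not determined the capacity when $n<1/4$ and $g+2n<3/2$. This region includes pure amplitude damping at zero temperature. There the dephasing terms in (2) are too weak for our argument. For pure GAD noise in this region we have only

$$
\tfrac14(1-2n)^2\le C_*\le C_\infty\le\log2-h(n).
$$

We conjecture that $C_\infty=C_*$ there too. The work formula for pure GAD noise has no such gap, since it holds for all $0<n<1/2$.

Our pulses are ideal and may be very complex, and we assume that they do not alter the noise. It would be useful to know which rates survive with efficient or noisy gates. We also leave open the exact value of $C(w)$ at finite $w$ for $n\ne1/2$, and the corresponding capacity for quantum information.
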